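# Counting the Linear Representations of Encoder-Decoder CNNs: Sharp Asymptotics and the Critical Filter Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU encoder-decoder CNN switches between finitely many frame representations as its input varies. Ye and Sung estimated their maximum number by treating the ReLUs as independent switches. The later upper and lower bounds for deep CNNs differ, in each intermediate layer, by at least a factor exponential in the input dimension. We close this gap for wide strided networks with shared filters and biases, with or without skipped connections. The maximum is asymptotic to an explicit product when the filter size is above a critical order, and is a vanishing fraction of that product below it. For signals of side $n$, the critical order is $\sqrt n$ in one dimension, $(\log n)^{3/4}$ for images, and $(\log n)^{1/D}$ in dimension $D\ge3$. Our estimates are uniform in signal size and depth. They also give the loss per pixel for small filters and the gain from skipped connections.

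## 1. Introduction

Encoder-decoder CNNs such as the U-Net (Ronneberger et al., 2015) are a standard tool for inverse problems. Ye and Sung (2019, Theorem 5) showed that such a network expands its input in a convolution frame chosen by the ReLU pattern. For depth $\kappa$, feature dimensions $d_l$ and skipped-branch dimensions $s_l$, they gave the maximum number of representations as
$$2^{\sum_l d_l-d_\kappa}\qquad\text{or}\qquad 2^{\sum_l d_l-d_\kappa}\cdot2^{\sum_l s_l},\tag{1}$$
without and with skipped connections, respectively.

However, (1) counts assignments of zeros and ones, whether or not an input produces them. The ReLUs all depend on the same $d=d_0$ input values, each sees only a small window, and those in one channel share their parameters. This paper takes all three constraints into account.

- We identify the leading term of the maximum $N_{rep}$. For wide channels and large enough filters, $N_{rep}=(1+o(1))\Pi$, where
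$$\Pi=2^d\,\frac{d_*^{\,d}}{d!}\prod_{l=1}^{\kappa-1}\Big(\frac{d_l^{\,d}}{d!}\Big)^2.\tag{2}$$
Here $d_*=d_\kappa$ without skipped connections and $d_*=s_\kappa$ with them. This matches the upper bound for fully connected layers of the same widths.
- We determine the order of the filter size that is needed. For $n\times n$ images it is $(\log n)^{3/4}$, an exponent that comes from minimax matching of random points.
- For fixed filter size $r$ and wide channels, the loss in $\log N_{rep}$ per input value is $\Theta(r^{-2})$ in one dimension, $\exp(-\Theta(r^{4/3}))$ in two, and $\exp(-\Theta(r^D))$ in dimension $D\ge3$.
- Above the critical size, all the skipped connections of a stride-two network together multiply $N_{rep}$ by $(1+o(1))2^{Dd}$, regardless of the $s_l$.

These statements follow from one non-asymptotic estimate, Theorem 5. The proofs are in the appendices.

## 2. Related Works

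Montúfar et al. (2014) obtained many linear regions by folding each coordinate with a sawtooth function; see also Telgarsky (2016). Raghu et al. (2017), Montúfar (2017) and Serra et al. (2018) derived upper bounds by applying the count of Zaslavsky (1975) layer by layer. Xie et al. (2020) extended such bounds to U-Nets, treating convolutions as dense matrices. Goujon et al. (2024) studied general piecewise linear activations, whose breakpoints form families of parallel hyperplanes. Our construction combines such families with folding.

The closest work is Xiong et al. (2020), extended to other activations in Xiong et al. (2024). They analyzed one convolutional layer through Hall-type inequalities on its windows, a viewpoint that we also use. For deep unpadded CNNs, an intermediate layer with $m_l$ positions and $q_l$ channels contributes $\lfloor q_l/q_0\rfloor^{m_lq_0}$ to their lower bound and $\sum_{j\le d}\binom{d_l}{j}$ to their upper bound. For wide layers these differ by about $d^d/d!$ even when $m_l=m_0$. After downsampling, their degrees in $q_l$ differ as well.

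Minimax matching of random points was solved by Leighton and Shor (1989) in the plane, with the lower bound due to Shor (1986), and by Shor and Yukich (1991) in higher dimensions. We know of no earlier connection between this problem and the number of linear regions.

## 3. Encoder-Decoder CNNs

### 3.1 Definition

We use the model of Ye and Sung in $D$ spatial dimensions, with one bias per channel written explicitly.

**Basic architecture.** Level $l\in\{0,\dots,\kappa\}$ has $q_l$ channels on the grid $G_l=(\mathbb Z/n_l\mathbb Z)^D$. Put $m_l=|G_l|$, $d_l=m_lq_l$, $s_l=m_{l-1}q_l$, $n=n_0$ and $d=d_0$. With $\xi^0=x$ and $\sigma$ the ReLU, the encoder computes
$$z^l[i]=b^l+\sum_\delta\Psi^l_\delta\,\xi^{l-1}[i+\delta],\qquad \xi^l=\sigma(\Phi^{l\top}z^l).$$
Here $i\in G_{l-1}$, $\delta\in\{0,\dots,r-1\}^D$, $\Psi^l_\delta\in\mathbb R^{q_l\times q_{l-1}}$, and the pooling matrix $\Phi^{l\top}$ acts on each channel. Starting from $\tilde\xi^\kappa=\xi^\kappa$, the decoder computes
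$$u^l=\tilde\Phi^l\tilde\xi^l,\qquad \tilde\xi^{l-1}[i]=\sigma\Big(\tilde b^l+\sum_\delta\tilde\Psi^l_\delta\,u^l[i-\delta]\Big).$$

**Skipped connections.** In this variant, $\chi^l=\sigma(z^l)$ and $u^l=\tilde\Phi^l\tilde\xi^l+\chi^l$.

The network is *strided* if $n$ is a power of two, $p_l=n_{l-1}/n_l\in\{1,2\}$, $(\Phi^{l\top}z)[i]=z[p_li]$, and $\tilde\Phi^l=\Phi^l$. These are the usual strided and transposed convolutions. Let $\nu$ be the largest number of levels with the same resolution. Thus $\nu=1$ if every stride is two, and $\nu=\kappa+1$ if there is no pooling.

### 3.2 Parameterization and linear representations

The *pattern* of an input records which ReLUs have a positive argument. It specifies the diagonal matrices that select the frame and its dual. We define $N_{rep}$ as the maximum, over all filters and biases, of the number of patterns that occur for $x\in\mathbb R^d$.

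We assume $\kappa\ge2$ and
$$\alpha_l:=d_l/d\ge1\qquad(1\le l\le\kappa),$$
which includes the over-parameterized designs recommended by Ye and Sung. The number $d_*$ in (2) bounds the number of distinct ReLU arguments in $(\xi^\kappa,\chi^\kappa)$. It is $d_\kappa$ without skipped connections. With them it is $s_\kappa$ for strided networks, where $\xi^\kappa$ is a subvector of $\chi^\kappa$, and $d_\kappa+s_\kappa$ for other pooling.

Throughout, $c$ and $C$ denote positive constants that depend only on $D$ and $q_0$ and may change from line to line. Distances are in the maximum norm.

## 4. Theoretical Analysis of E-D CNNs

### 4.1 A bound for arbitrary weights

The first step adapts the layerwise hyperplane count to skipped connections.

**Proposition 1.** *For any pooling matrices, and even if the convolutions are replaced by arbitrary affine maps,*
$$N_{rep}\le\Pi\exp\Big(2d\sum_{l=1}^\kappa\frac1{\alpha_l}+\sum_{l=1}^{\kappa-1}\frac{s_l}{\alpha_l\alpha_{l+1}}\Big).$$

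Each factor $d_l^{\,d}/d!$ essentially counts the ways to choose $d$ neurons of a layer. The question is how many of these choices a convolution can use.

### 4.2 Links to minimax matching

A set of $d$ first-layer neurons can be linearly independent only if the neurons can be matched to distinct input values in their windows. For a random set this is a geometric matching problem. Its scale is described by the decreasing function
$$\lambda(t)=\begin{cases}t^{-2},&D=1,\\ \exp(-t^{4/3}),&D=2,\\ \exp(-t^D),&D\ge3.\end{cases}$$

Call $M$ points in a cube of volume $M$ *$\rho$-balanced* if Lebesgue measure can be transported to unit masses at the points with no mass moving farther than $\rho$.

**Proposition 2.** *There is a constant $\rho_0$ with the following property. Let $M=wL^D$, where $w$ is a positive integer and $L$ is a power of two, and let $\rho\ge\rho_0w^{1/D}$. Then $M$ independent uniform points are $\rho$-balanced with probability at least $\exp(-CM\lambda(c\rho)-C/M)$.*

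For the converse, let $Y$ be a finite subset of a cubic torus of volume $d$. Writing $S^\rho$ for the $\rho$-neighborhood of $S$, define the deficiency
$$Z(Y)=\max_{S\subseteq Y}\big(|S|-\operatorname{vol}S^\rho\big).$$
Adding one point increases $Z$ by an amount in $[0,1]$.

**Proposition 3.** *Let $\rho\ge1$, and let $\mu$ be the expected deficiency of $d$ independent uniform points. Then $2\mu^2/d\ge d\lambda(C\rho)-2$.*

### 4.3 Folding with shared filters

To multiply counts across layers, each layer must map many regions onto a common set. Let $G=(\mathbb Z/n'\mathbb Z)^D$, with $n'$ a power of two and $w=d/|G|$ an integer. Put $h=\lfloor(r-2)/3\rfloor$ and fix site weights $\omega:G\to\{1,2\}$.

A *module* with $q$ hidden channels is a map $F$ on $w$-channel signals $v$ of the form
$$u[i]=\sigma\Big(b+\sum_\delta A_\delta v[i+\delta]\Big),\qquad F(v)[i]=b'\mathbf 1+\sum_\delta B_\delta\,\omega[i-\delta]\,u[i-\delta],$$
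where $\delta\in\{0,\dots,h\}^D$, $u[i]\in\mathbb R^q$ and $b'\in\mathbb R$.

A *cell* is a bounded convex open set on which no ReLU argument vanishes and which $F$ maps onto a neighborhood of the origin. The module has *multiplicity* $N$ if it has $N$ cells with different patterns.

**Proposition 4.** *Let $2\le r\le n'$ and $\alpha=q/w\ge1$. For every $\omega$ there is a module of multiplicity at least*
$$\frac{(\alpha d)^d}{d!}\exp\Big(-C\Big[\frac{d\,\lambda(cr)}{\sqrt w}+\frac1d+d\min\{1,r\alpha^{-1/(D+3)}\}\Big]\Big).$$

Coordinatewise folding gives about $\alpha^d$ cells. We instead place a narrow, compactly supported sawtooth along each hyperplane of a generic convolutional layer. Every suitably matched set of $d$ hyperplanes then produces its own group of cells.

### 4.4 Expressiveness

The effect of finite width is measured by
$$\varepsilon=\sum_{l=1}^\kappa\min\{1,\ r\alpha_l^{-1/(D+3)}\}.$$
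For given filter size, strides and channel numbers, $\varepsilon$ does not depend on the signal size.

**Theorem 5 (Number of linear representations).** *For a strided encoder-decoder CNN with $2\le r\le n_\kappa$, with or without skipped connections,*
$$-C\Big(\nu d\,\lambda(cr)+\frac\kappa d+d\varepsilon\Big)\ \le\ \log\frac{N_{rep}}{\Pi}\ \le\ -\big(d\,\lambda(Cr)-3\big)_++Cd\varepsilon.$$

When every stride is two, the terms involving $\lambda$ do not grow with the depth. The reason is that a filter on a coarser grid covers more of the input.

Since $d=q_0n^D$ and $\kappa\le\nu(1+\log_2n)$, the next two corollaries follow by substitution and Stirling's formula.

**Corollary 6 (Critical filter size).** *Fix $D$ and $q_0$. Let $n\to\infty$ with $\nu$ bounded and $d\varepsilon\to0$; for example, $\min_l\alpha_l\ge d^{3(D+3)}$ suffices. Then:*

| Dimension | $N_{rep}/\Pi\to0$ if | $N_{rep}/\Pi\to1$ if |
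|---|---|---|
| $D=1$ | $r/\sqrt n\to0$ | $r/\sqrt n\to\infty$ |
| $D=2$ | $r\le c(\log n)^{3/4}$ | $r\ge C(\log n)^{3/4}$ |
| $D\ge3$ | $r\le c(\log n)^{1/D}$ | $r\ge C(\log n)^{1/D}$ |

**Corollary 7 (Count per input value).** *Fix the filter size, depth, strides and channel numbers, and let $n\to\infty$. Every limit point of $d^{-1}\log N_{rep}$ has the form*
$$\log2+\log\frac{e\,d_*}{d}+2\sum_{l<\kappa}\log(e\alpha_l)-\Delta,\qquad \lambda(Cr)-C\varepsilon\le\Delta\le C\nu\lambda(cr)+C\varepsilon.$$

The count is thus polynomial in the channel numbers, whereas (1) is exponential in them. Without skipped connections, (1) also does not depend on $d_\kappa$, while $N_{rep}$ grows like $d_\kappa^{\,d}$. So (1) is in general neither an upper nor a lower bound.

### 4.5 Skipped connections

The two architectures differ in (2) only through $d_*$, and $s_\kappa/d_\kappa=p_\kappa^D$. Applying Theorem 5 to both gives the following comparison.

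**Corollary 8.** *Let $N_{rep}^{skp}$ and $N_{rep}$ be the maxima with and without skipped connections. Then*
$$\Big|\log\frac{N_{rep}^{skp}}{N_{rep}}-Dd\log p_\kappa\Big|\le C\Big(\nu d\,\lambda(cr)+\frac\kappa d+d\varepsilon\Big).$$
*In the regime of the last column of Corollary 6, the ratio is $(1+o(1))p_\kappa^{Dd}$.*

In that regime, only the deepest skipped connection contributes to the leading term.

## 5. Discussion and Conclusion

Wide encoder-decoder CNNs attain the fully connected upper bound with filters far smaller than the image. The required size is the distance needed to match random neurons to input values.

The result does not depend on counting patterns instead of functions. If the output ReLU is removed, Theorem 5 holds for the number of distinct affine pieces, with $\Pi$ replaced by $2^{-d}\Pi$ (Appendix F).

We have not determined the constants in the critical sizes or optimized $\varepsilon$, and we do not treat layers narrower than the input. Some assumption on the pooling is necessary for the lower bound. For example, two-tap average pooling after a convolution annihilates the alternating signal, so a network without skipped connections then uses fewer than $d$ input dimensions.

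## Appendix A. Basic Definitions and Lemmas

We use the following published results.

**(F1)** (Leighton and Shor, 1989; Shor and Yukich, 1991; in this form, García Trillos and Slepčev, 2015, Theorem 1.1.) Let $D\ge2$. Put $\tau(M)=(\log M)^{3/4}$ for $D=2$ and $\tau(M)=(\log M)^{1/D}$ for $D\ge3$. There is $C_0\ge1$ such that $M\ge2$ independent uniform points in a cube of volume $M$ are $C_0\tau(M)$-balanced with probability at least $1-C_0/M$. Note that $\tau(1/\lambda(t))=t$.

**(F2)** (Massart, 1990.) For $N$ independent uniform points $y_a\in[0,1]$,
$$\mathbb P\big(\sup_t|\#\{a:y_a\le t\}-Nt|>u\big)\le2e^{-2u^2/N}.$$

**(F3)** (McDiarmid, 1989.) If a function $Z$ of $d$ independent variables changes by at most one when one variable changes, then $\mathbb P(Z\le\mathbb EZ-u)\le e^{-2u^2/d}$ for $u\ge0$.

We also need two elementary estimates.

**(F4)** If $BM$ independent uniform points fall into $B$ equal boxes, then every box receives $M$ points with probability
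$$\frac{(BM)!}{(M!)^BB^{BM}}\ge(3\sqrt M)^{-B}.$$
This follows from $(N/e)^N\le N!\le e\sqrt N(N/e)^N$.

**(F5)** A Poisson variable $X$ of mean $v\ge1$ satisfies $\mathbb E(X-v)_+\ge\sqrt v/4$. Indeed, Hölder's inequality with the second and fourth central moments gives $\mathbb E|X-v|\ge v^{3/2}/\sqrt{v+3v^2}$.

The next lemma is the usual deletion-restriction argument for arrangements.

**Lemma 9.** *Let $\mathcal P$ be a finite partition of an affine space into convex sets, and let $f_1,\dots,f_s$ be affine functions. The refinement of $\mathcal P$ by the conditions $f_a>0$ and $f_a\le0$ has at most*
$$\sum_I\#\{\text{parts of }\mathcal P\text{ that meet }\{f_a=0\text{ for all }a\in I\}\}$$
*parts, where $I$ runs over the index sets with linearly independent gradients.*

*Proof.* Use induction on $s$. A constant $f_s$ splits nothing. Otherwise, by convexity, each part split by $f_s$ meets the hyperplane $H=\{f_s=0\}$. Apply the induction hypothesis to $f_1,\dots,f_{s-1}$ on the whole space and on $H$. A set $I$ is independent on $H$ exactly when $I\cup\{s\}$ is independent on the whole space. ∎

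In particular, $W$ affine functions on a space of dimension $j$ have at most $\beta(W,j)=\sum_{i\le j}\binom Wi$ patterns.

## Appendix B. Proof of Proposition 1

Consider the subnetwork from $\xi^{l-1}$ to $\tilde\xi^{l-1}$. Let $U_l(j)$ be its largest number of patterns when its input is an affine function on a space of dimension $j$. Pattern classes are convex, and all features are affine on each class. Hence
$$U_\kappa(j)\le\beta(d_*,j)\,\beta(d_{\kappa-1},j).$$

For $l<\kappa$, first partition by the patterns of $\xi^l$ and the inner subnetwork. At most $\beta(d_l,j)U_{l+1}(j-i)$ parts meet a given flat of codimension $i$. Next refine by the $s_l$ affine arguments of $\chi^l$, using Lemma 9, and finally by the decoder layer. This gives
$$U_l(j)\le\beta(d_l,j)\,\beta(d_{l-1},j)\sum_{i=0}^j\binom{s_l}{i}U_{l+1}(j-i).\tag{3}$$
Without skipped connections, only $i=0$ is needed.

Put $\bar\beta(W)=\binom{W+d}{d}$. For $j\le d\le W$,
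$$\beta(W,j)\le\binom{W+j}{j}\le\bar\beta(W)\Big(\frac Wd\Big)^{j-d},\qquad \bar\beta(W)\le\frac{W^d}{d!}e^{d^2/W}.$$
Downward induction in (3), with $\sum_i\binom si a^{-i}\le e^{s/a}$, yields $U_l(j)\le K_l(\alpha_{l-1}\alpha_l)^{j-d}$ for $l\ge2$ and $j\le d$, where
$$K_\kappa=\bar\beta(d_*)\bar\beta(d_{\kappa-1}),\qquad K_l=\bar\beta(d_l)\bar\beta(d_{l-1})K_{l+1}\,e^{s_l/(\alpha_l\alpha_{l+1})}.$$

For $l=1$ and $j=d$, we have $\beta(d_0,d)=2^d$. Also, the factor $\beta(d_1,d)$ in (3) may be replaced by the maximum number $N_1$ of patterns of $\xi^1$. Therefore
$$N_{rep}\le\Pi\,\frac{N_1}{d_1^{\,d}/d!}\,\exp\Big(\frac d{\alpha_1}+2d\sum_{l\ge2}\frac1{\alpha_l}+\sum_{l<\kappa}\frac{s_l}{\alpha_l\alpha_{l+1}}\Big).\tag{4}$$
The bound $N_1\le\bar\beta(d_1)$ completes the proof. ∎

## Appendix C. Proof of Proposition 2

We take $\rho_0$ sufficiently large. If $M\le\rho^D$, every configuration is balanced, so assume $M>\rho^D$.

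**Case $D\ge2$.** Put $M_*=1/\lambda(\rho/C_0)$. Then $C_0\tau(M_*)=\rho$, and we may assume $M_*\ge(2\rho)^D$ and $\rho^D\ge2C_0$. If $M\le M_*$, (F1) gives probability at least $1-C_0/M\ge e^{-2C_0/M}$.

Otherwise, subdivide dyadically into cubes of volume $M'\in(2^{-D}M_*,M_*]$. Since $M'>\rho^D\ge w$, this volume is an integer. By (F4) and (F1), every subcube receives exactly $M'$ points and is balanced with probability at least
$$(6\sqrt{M'})^{-M/M'}\ge\exp(-CM/\sqrt{M_*}).$$
Finally, $M_*^{-1/2}\le\lambda(\rho/(2C_0))$.

**Case $D=1$.** Let $H(t)=\#\{a:y_a\le t\}-t$ on $[0,M]$. Sending $[a-1,a]$ to the $a$-th smallest point shows that $\sup|H|\le\rho$ implies balance. If $M\le\rho^2$, (F2) gives probability at least $1-2e^{-2\rho^2/M}\ge e^{-CM/\rho^2}$.

If $M>\rho^2$, use $B=\lceil9M/\rho^2\rceil$ intervals of length $v=M/B\in[\rho^2/10,\rho^2/9]$. There are at least $v^{(B-1)/2}$ ways to prescribe the cumulative counts so that $|H|\le\sqrt v$ at all endpoints. Each gives interval counts $N_j$ with $|N_j-v|\le2\sqrt v$. By Stirling's formula, each has probability
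$$\frac{\prod_j\mathbb P(\mathrm{Poi}(v)=N_j)}{\mathbb P(\mathrm{Poi}(M)=M)}\ge(c/\sqrt v)^B\sqrt M.$$
Together they have probability at least $c^B$.

Condition on such counts, and note that $N_j\le2v$. By (F2), independently on each interval and with probability at least $1/2$, the function $H$ stays within $2\sqrt v$ of its linear interpolant. If this happens on every interval, then $\sup|H|\le3\sqrt v\le\rho$. The total probability is at least $(c/2)^B\ge e^{-CM/\rho^2}$. ∎

## Appendix D. Proof of Proposition 3

Let $Y$ be a Poisson process of unit rate on the torus. For any measurable set $A$, possibly depending on $Y$,
$$Z(Y)\ge|Y\cap A|-\operatorname{vol}A^\rho.$$
In each dimension we find a side length $a$ and a gain $g_0$ such that $B$ disjoint cubes of side $a$ give $\mathbb EZ(Y)\ge Bg_0$.

**Case $D=1$.** Take $a=144\rho^2$, and let $A$ be the union of the intervals containing more than $a$ points. By (F5), we may take $g_0=\sqrt a/4-2\rho=\rho$.

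**Case $D\ge3$.** Take $a=3\rho$ and $A=Y$. Every empty cube has a central subcube of side $\rho$ outside $Y^\rho$. Since $\mathbb E|Y|=d$, we may take $g_0=\rho^De^{-a^D}$.

**Case $D=2$.** We use the triangle refinement of Shor (1986). Let $t=\lceil C_1\rho^{4/3}\rceil\ge3$, $a=4^t$ and $\theta=t^{-1/2}$, with $C_1$ large, and work in $[0,a]^2$. For a dyadic interval $I\subseteq[0,a]$, let $\Delta_I(x)=\operatorname{dist}(x,\mathbb R\setminus I)$. Let $\Gamma_I\le\Delta_I$ be the sum of the corresponding tents on the two halves of $I$.

At stage $j=0,\dots,t-1$ we have a function $f_j$ and a sign $\epsilon_I$ for each dyadic interval of length $a2^{-j}$. Initially $f_0=0$ and the sign is $+1$. Over $I$, use the vertical coordinate $u$ defined by $y=f_j(x)+\epsilon_I\theta u$, and set
$$T_I=\{0\le u\le\Delta_I(x)\},\qquad R_I=\{\Gamma_I(x)<u<\Delta_I(x)-\Gamma_I(x)\}.$$
The region $R_I\subset T_I$ has area $\theta|I|^2/12\ge1$. There are two ways to continue on $I$:

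1. Keep $f_{j+1}=f_j$ and give both halves the sign $\epsilon_I$. Their triangles occupy $0\le u\le\Gamma_I$.
2. Set $f_{j+1}=f_j+\epsilon_I\theta\Delta_I$ and give both halves the sign $-\epsilon_I$. Their triangles occupy $\Delta_I-\Gamma_I\le u\le\Delta_I$.

In both cases the new triangles lie in $T_I\setminus R_I$. In one case they lie above $R_I$, and in the other below it. Choose the case in which they lie above $R_I$ exactly when $|Y\cap R_I|>\operatorname{vol}R_I$.

Let $A$ be the region between the base of the square and the graph of $f_t$. This graph stays in the nested triangles. Hence $A$ contains each $R_I$ with a positive excess of points and avoids the other $R_I$.

Each $R_I$ is determined by earlier counts and is disjoint from the earlier regions. Its count is therefore conditionally Poisson. Given all the counts, $A$ is determined, and $Y$ is still Poisson outside $\bigcup R_I$. By (F5),
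$$\mathbb E\big(|Y\cap A|-\operatorname{vol}A\big)\ge\sum_{j=0}^{t-1}2^j\cdot\frac14\sqrt{\frac\theta{12}}\,a2^{-j}\ge\frac{a\,t^{3/4}}{14}.$$

The derivatives of the tents are orthogonal Haar functions, so $\int(f_t')^2\le\theta^2ta=a$. Thus $\partial A$ lies on a closed curve of length at most $3a$. Its $\rho$-neighborhood is covered by at most $4a/\rho$ squares of side $4\rho$, whence $\operatorname{vol}A^\rho\le\operatorname{vol}A+64a\rho$. For $C_1$ large, $a(t^{3/4}/14-64\rho)\ge1$. Taking the union of the sets $A$ over the $B$ squares gives $g_0=1$.

**Conclusion.** Put $\eta=g_0/(2a)^D$. In every case, a sufficiently large $C$ gives
$$\lambda(C\rho)\le\min\{a^{-D},\eta^2\}.$$
If $d<a^D$, the claim is therefore trivial. Otherwise at least $d/(2a)^D$ cubes fit in the torus, so $\mathbb EZ(Y)\ge\eta d$. Coupling $Y$ with $d$ uniform points changes the expected deficiency by at most $\mathbb E\big||Y|-d\big|\le\sqrt d$. Hence
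$$2\mu^2/d\ge2(\eta\sqrt d-1)_+^2\ge\eta^2d-2.\qquad∎$$

## Appendix E. Proof of Proposition 4

Unused channels always receive zero filters and bias $-1$. Let $C_1$ be a large constant.

Suppose first that $\alpha^{1/(D+3)}\le C_1r$. For each input channel, combine the units $\sigma(v-j)$, $0\le j<\lfloor\alpha\rfloor$, into a sawtooth $f$ that maps each $(j,j+1)$ onto $(0,2)$. The module $F(v)=\omega f(v)-1$ has multiplicity
$$\lfloor\alpha\rfloor^d\ge(2e)^{-d}(\alpha d)^d/d!.$$
This suffices, because the minimum in the statement is at least $1/C_1$.

From now on assume $\alpha^{1/(D+3)}>C_1r$, and put
$$t=\alpha^{1/(D+2)},\quad k=\lceil t\rceil,\quad Q=\lfloor q/k\rfloor,\quad L=\min\{n',2^{\lfloor\log_2t\rfloor}\},\quad M=wL^D.$$
In particular, $t>C_1r$. Fix a large constant $r_0$. If $r<r_0$, we use only the tap $\delta=0$; that is, we replace $h$ by $0$ in this proof.

Partition $G$ into cubic *blocks* of side $L$. If $L=n'$, the whole torus is one block. Two blocks are *near* if they coincide or touch, possibly at a corner. The *window* of a site $i$ is $i+\{0,\dots,h\}^D$. The blocks met by one window are pairwise near.

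### E.1 Counting matched sites

Call $(i_1,\dots,i_d)\in G^d$ *good* if each window lies within a block and the entries can be matched bijectively to the $d$ coordinates of $v$, each coordinate lying in the window of its entry. We claim that the number of good sequences satisfies
$$N_{good}\ge|G|^d\exp\Big(-C\Big[\frac{d\,\lambda(cr)}{\sqrt w}+\frac1d+\frac{d\,r\log t}{t}\Big]\Big).\tag{5}$$

If $r<r_0$, every sequence that uses each site $w$ times is good. Then (F4) proves (5), because $\log(3\sqrt w)/w\le C/\sqrt w$ and $\lambda(cr)\ge\lambda(cr_0)$.

Let $r\ge r_0$, so that $h/2\ge\max\{\rho_0,r/8\}$. Choose $M$ uniform points in $[0,L)^D$. Let $\pi$ be the probability that $w$ times Lebesgue measure can be transported to them with displacement at most $h/2$. After rescaling, Proposition 2 with $\rho=w^{1/D}h/2$ gives
$$\pi\ge\exp\big(-CM\lambda(cr)/\sqrt w-C/M\big).$$
Here we used $\lambda(sw^{1/D})\le\lambda(s)/\sqrt w$ for $s\ge1$.

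Assign the unit cube $j+[0,1)^D$ to each of the $w$ coordinates at site $j$. The transport then defines a doubly stochastic matrix between coordinates and points, whose support contains a perfect matching. A coordinate matched to $y$ lies in the window of $i(y)=\lfloor y-(h/2)\mathbf 1\rfloor$, because in each direction
$$[y-h/2,\ y+h/2]\subset[i(y),\ i(y)+h+1).$$
If $L=n'$, then $i(y)$ modulo $n'$ is uniform on $G$. Hence $N_{good}\ge|G|^d\pi$, which proves (5).

If $L<n'$, then $L>t/2$. Clamp each component of $i(y)$ to $\{0,\dots,L-h-1\}$. The new window lies within the block and still contains the matched coordinate.

Call a site *extreme* if one of its components is $0$ or $L-h-1$. Each nonextreme site has probability $L^{-D}$, and each extreme site has probability at most $r^DL^{-D}$. A matched sequence has at most $2DrM/L$ extreme entries, since their distinct partners lie within $r$ of the boundary. Each block therefore has at least
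$$L^{DM}\,\pi\,r^{-2D^2rM/L}$$
matched sequences. Interleaving the sequences of the $d/M$ blocks and using (F4), we obtain
$$N_{good}\ge|G|^d\Big(\frac\pi{3\sqrt M}\Big)^{d/M}r^{-2D^2rd/L}.$$
Since $M\ge L>t/2$ and $r\le t$, this proves (5).

### E.2 Choosing the shared filters

Consider a convolutional layer with $Q$ channels and arguments
$$\zeta_{i,\gamma}(v)=b_\gamma+\sum_\delta\langle a_{\gamma,\delta},v[i+\delta]\rangle,\qquad(i,\gamma)\in G\times\{1,\dots,Q\}.$$
Let $\mathcal A$ be its linear part.

Label the entries of a good sequence with channels so that entries in near blocks have different labels. There are at least $(Q-3^DM)^d$ such labelings. Each gives a set $J$ of $d$ distinct pairs $(i,\gamma)$, which we call *admissible*. Thus there are at least $N_{good}(Q-3^DM)^d/d!$ admissible sets.

**Lemma 10.** *There are filters and biases such that, for every admissible $J$, the row submatrix $\mathcal A_J$ is invertible, and no argument outside $J$ vanishes at the solution $v_J$ of $\zeta_J(v)=0$.*

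*Proof.* Fix $J$ and a matching for it. The matrix $\mathcal A_J$ is block diagonal with square blocks.

Take any family of pairwise near blocks, and let $J'$ consist of the entries in them. Their labels are distinct. We may therefore let the filter of each such label select exactly the coordinate matched to its entry, and set all other filters to zero. The diagonal blocks in this family become permutation matrices. In particular, the determinant of each diagonal block is a nonzero polynomial in the filters.

Now let $(i,\gamma)\notin J$, and take the family of blocks met by the window of $i$. The value $\zeta_{i,\gamma}(v_J)$ is a rational function whose denominator involves only the determinants of these blocks. Under the specialization above, the coordinate matched to an entry of $J'$ with label $\gamma'$ equals $-b_{\gamma'}$.

If $\gamma$ does not occur in $J'$, the value is $b_\gamma$. If it does occur, it occurs at a site other than $i$. At $i$ its filter then selects a different coordinate of these blocks, and the value is $b_\gamma-b_{\gamma'}$ with $\gamma'\ne\gamma$. In either case the rational function is nonzero.

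There are finitely many conditions, so generic parameters satisfy all of them. ∎

### E.3 Proof

Fix the parameters from Lemma 10. Let $g$ vanish outside $(0,k-1)$, satisfy $g(j)=(-1)^j$ for $1\le j\le k-2$, and be affine between consecutive integers. It is a linear combination of the $k$ functions $\sigma(\cdot-j)$, $0\le j<k$.

Replace each of the $Q$ channels by $k$ channels with arguments $\zeta_{i,\gamma}/\eta-j$, where $\eta>0$. Then
$$F(v)=\mathcal A^\top\big(\omega\,g(\zeta(v)/\eta)\big)$$
is a module with $Qk\le q$ channels.

For admissible $J$ and integers $j_a\in\{1,\dots,k-3\}$, $a\in J$, consider the parallelepiped
$$\{v:\ j_a<\zeta_a(v)/\eta<j_a+1\ \text{ for all }a\in J\}.$$
It shrinks to $v_J$ as $\eta\to0$. By Lemma 10, one small $\eta$ ensures that $|\zeta_a|/\eta>k$ for all $a\notin J$ on every such set. No ReLU argument vanishes there, and only the terms in $J$ contribute to $F$. The image is $\mathcal A_J^\top\operatorname{diag}(\omega_J)(-1,1)^d$, so the set is a cell.

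The pattern identifies $J$ as the collection of groups in which some, but not all, of the $k$ units are active. It also identifies each $j_a$. Hence the multiplicity is at least
$$\frac{N_{good}}{d!}\big[(k-3)(Q-3^DM)\big]^d.$$
Since $M\le wt^D$ and $q=wt^{D+2}$, the bracket is at least $qe^{-C/t}$. The proposition follows from (5), the identity $|G|q=\alpha d$, and $(\log t)/t\le C\alpha^{-1/(D+3)}$. ∎

## Appendix F. Proof of Theorem 5

### F.1 Upper bound

For strided networks $s_l\le2^D\alpha_ld$, and $\sum_l1/\alpha_l\le\varepsilon$. The exponents in Proposition 1 and in (4) are therefore at most $Cd\varepsilon$.

If $\alpha_1<2e^4$, then $\varepsilon\ge1/(2e^4)$ and $\lambda(Cr)\le1$, so Proposition 1 proves the claim with a larger constant. Otherwise, by Proposition 1 and (4), it suffices to show that
$$N_1\le\frac{d_1^{\,d}}{d!}\exp\big(3-d\lambda(Cr)\big).\tag{6}$$

By Lemma 9, the number of patterns of $\xi^1$ is at most the number of sets of its neurons with independent gradients. Generate a uniform neuron from a uniform channel and a uniform point $y$ of the torus $[0,n)^D$, using the site $\lfloor y/p_1\rfloor$. The unit cubes of all the input positions it reads lie within distance $r$ of $y$.

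Rescale the torus to volume $d$ and put $\rho=rq_0^{1/D}$. Every subset $S$ of an independent set reads at least $|S|$ input coordinates. The points of an independent set therefore have deficiency zero.

Let $Z$ be the deficiency of $d$ uniform points, with mean $\mu\le d$. If the first $d-i$ neurons are independent, then $Z\le i$. By (F3) and the inequality $(\mu-i)_+^2\ge\mu^2-2di$,
$$N_1\le\sum_{i=0}^d\frac{d_1^{\,d-i}}{(d-i)!}\,\mathbb P(Z\le i)\le\frac{d_1^{\,d}}{d!}\,e^{-2\mu^2/d}\sum_{i\ge0}\Big(\frac{e^4}{\alpha_1}\Big)^i.$$
The last sum is at most $2$, and Proposition 3 gives (6).

### F.2 Lower bound without skipped connections

For each hidden layer, take a module $F_l$ (encoder) or $\tilde F_l$ (decoder) from Proposition 4, on $G_l$, with $q_l$ hidden channels and $\omega=1$. Define the coordinate permutations
$$(P_lv)[i]=\big(v[p_li+\epsilon]\big)_{\epsilon\in\{0,\dots,p_l-1\}^D},\qquad(Tv)[i]=v[i+h\mathbf 1].$$
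We claim that the network can compute, before its output ReLU, the composition
$$P_1^{-1}\,(\tilde F_1T^{-1}P_2^{-1})\cdots(\tilde F_{\kappa-1}T^{-1}P_\kappa^{-1})\,(F_\kappa P_\kappa T)\cdots(F_2P_2T)\,F_1P_1.$$

In the encoder, a hidden unit of $F_l$ at $i$ reads the preceding hidden layer at the positions
$$p_li+(p_l\delta+\epsilon+h\mathbf 1-\delta'),\qquad\delta,\delta'\in\{0,\dots,h\}^D,$$
with coefficients independent of $i$. The offsets lie in $[0,3h+1]^D$, and $3h+1\le r-1$. This is an allowed strided convolution.

In the decoder, consider the output map of a module followed by $P_l^{-1}$. It is a convolution of the unpooled hidden layer, whose tap at $p_l\delta+\epsilon$ consists of the rows of $B_\delta$ belonging to the phase $\epsilon$. The shift $T^{-1}$ followed by the next input map is a convolution with offsets $h\mathbf 1-\delta'$. The combined offsets again lie in $[0,3h+1]^D$.

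The first and last maps are special cases of these, and each constant $b'$ becomes a bias per channel. This proves the claim.

Multiplying the output of a module by a large number does not change its cells. We can thus make the image of every cell, after the connecting permutation, contain all the chosen cells of the next module. Every choice of one cell per module then occurs on an open set of inputs. That set is mapped onto a neighborhood of the origin, so the output ReLU contributes all $2^d$ patterns. Hence $N_{rep}$ is at least $2^d$ times the product of the $2\kappa-1$ multiplicities.

A grid of side $n/2^j$ has $w=q_02^{jD}$ and carries at most $2\nu+1$ modules, both here and in the next subsection. Therefore $\sum w^{-1/2}\le C\nu$, and Proposition 4 gives the stated bound.

### F.3 Lower bound with skipped connections

Place $F_\kappa$ on $G_{\kappa-1}$ and omit $P_\kappa^{\pm1}$. Its hidden layer is now $\chi^\kappa$, of width $s_\kappa\ge d_\kappa$. The decoder receives
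$$u^\kappa=\Phi^\kappa\Phi^{\kappa\top}\chi^\kappa+\chi^\kappa=\omega\chi^\kappa,$$
where $\omega=2$ at the retained sites and $\omega=1$ elsewhere. Proposition 4 allows these weights. If the branches $\chi^l$ with $l<\kappa$ are ignored, the preceding construction therefore gives the required count with $d_*=s_\kappa$.

For each counted pattern, fix an input at which all the counted ReLU arguments are nonzero. Multiply $\Psi^1$ and $b^1,\dots,b^{\kappa-1}$ by $\theta>0$, and divide $\Psi^\kappa$ by $\theta$. This preserves $z^\kappa$ and every encoder pattern, and it multiplies each ignored branch by $\theta$. For small $\theta$, restoring these branches changes no counted sign at the finitely many chosen inputs. This proves Theorem 5. ∎

Finally, suppose that the output ReLU is removed. The factor $2^d$ disappears from both bounds, and the number of distinct affine pieces is at most the number of patterns. In the construction, different choices of cells give invertible affine maps with different zeros, so these maps are distinct. They remain distinct under the small perturbation in F.3. This proves the statement in Section 5.

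## References

- García Trillos, N. and Slepčev, D. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.* 67, 2015. arXiv:1407.1157.
- Goujon, A., Etemadi, A., and Unser, M. On the number of regions of piecewise linear neural networks. *J. Comput. Appl. Math.* 441, 2024.
- Leighton, T. and Shor, P. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 1989.
- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
- McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- Montúfar, G. Notes on the number of linear regions of deep neural networks. *SampTA*, 2017.
- Montúfar, G., Pascanu, R., Cho, K., and Bengio, Y. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.
- Raghu, M., Poole, B., Kleinberg, J., Ganguli, S., and Sohl-Dickstein, J. On the expressive power of deep neural networks. *ICML*, 2017.
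- Ronneberger, O., Fischer, P., and Brox, T. U-Net: Convolutional networks for biomedical image segmentation. *MICCAI*, 2015.
- Serra, T., Tjandraatmadja, C., and Ramalingam, S. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.
- Shor, P. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6, 1986.
- Shor, P. and Yukich, J. Minimax grid matching and empirical measures. *Ann. Probab.* 19, 1991.
- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.
- Xie, Y., Chen, G., and Li, Q. A general computational framework to measure the expressiveness of complex networks using a tighter upper bound of linear regions. arXiv:2012.04428, 2020.
- Xiong, H., Huang, L., Yu, M., Liu, L., Zhu, F., and Shao, L. On the number of linear regions of convolutional neural networks. *ICML*, 2020.
- Xiong, H. et al. On the number of linear regions of convolutional neural networks with piecewise linear activations. *IEEE TPAMI*, 2024.
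- Ye, J. C. and Sung, W. K. Understanding geometry of encoder-decoder CNNs. *ICML*, 2019. arXiv:1901.07647.
- Zaslavsky, T. Facing up to arrangements. *Mem. Amer. Math. Soc.* 154, 1975.
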